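# A short proof of the NP-Hardness of the column generation subproblem in choice-based network revenue management

Claude

*Autonomous unpublished manuscript*

## Abstract

Solving the choice-based linear program of network revenue management by column generation requires finding a best offer set for a mixture of customer segments, each following a multinomial logit model. Miranda Bront, Méndez-Díaz and Vulcano proved that this subproblem is NP-Hard when the segments may overlap.

We give a simpler proof. Each edge of a graph becomes three segments, which together pay 25 if the edge is cut and 24 otherwise, provided that one expensive product is offered. The optimal revenue is then exactly a constant plus the size of a maximum cut, and checking this takes three sums and one trivial bound. In the instances constructed, all arrival rates and preference weights equal one, every segment considers two products, and there are two prices. The number of segments grows with the graph.

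**Key words:** assortment optimization, mixed multinomial logit, hyperbolic programming, computational complexity, maximum cut.

## 1 Introduction

A firm whose customers substitute among products must decide which products to offer. With a single multinomial logit (MNL) segment, or with several segments that consider disjoint sets of products, the best offer set can be found in polynomial time. Miranda Bront, Méndez-Díaz and Vulcano [7, Theorem 1] showed that the problem becomes NP-Hard once the consideration sets may overlap. Their theorem is the standard justification for using heuristics and integer programming to generate columns in choice-based network revenue management.

The proof in [7] starts from *minimum vertex cover*. It shows first that an expensive product must be offered, and then, by an exchange argument, that an optimal offer set covers every edge. Finally, it shows that this cover is minimum. The last step is delicate because an edge covered twice earns more than an edge covered once. That surplus is treated as an error: the no-purchase weights shrink with the size of the graph, and the accumulated error is bounded against the cost of one extra vertex.

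In this paper, we put the unequal gains from the first and second endpoints to use. We charge each endpoint exactly enough to make an edge worth the same with both endpoints offered as with neither. The edge is then worth more with exactly one, and the revenue counts the edges of a cut. Every set of vertices defines a cut, so no exchange argument is needed. The count is exact, so there is no error to estimate.

We obtain the theorem of [7] and its NP-Completeness corollary in full, with positive no-purchase weights as the model requires. The only outside result needed for these is the NP-Completeness of *maximum cut*.

Section 2 compares the argument with earlier ones. Section 3 states the problem, Section 4 contains the proof and two corollaries, and Section 5 concludes.

## 2 Literature review

The closest work is [7] itself, and we keep its layout: a cheap product for each vertex, one expensive product, and segments that consider either the two ends of an edge or one vertex together with the expensive product. The device of charging for a cheap product through the expensive sales that it diverts is also theirs. Our contribution is to calibrate this layout so that it computes the cut function exactly.

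Rusmevichientong et al. [9] prove NP-Completeness with only two segments. They reduce from *partition*, encode its integers in the preference weights, and locate the maximum of a rational function of one variable. That reduction gives hardness in the weak sense. Désir et al. [4] prove strong inapproximability for a growing number of segments. They reduce from *independent set*, using prices on geometrically separated scales and estimates that compare the two optima. Each of these results has a feature that ours does not give: two segments in the first case, and a large approximation gap in the second. As a proof of the theorem of [7], however, the argument below needs less. It has no function to maximize, no estimates across scales, and no weight or price that depends on the input.

Akchen and Mitrofanov [1] study customers who choose uniformly among the offered products that they consider, and prove NP-Hardness for consideration sets of size at most two. Their customers always buy when a considered product is offered. This is the limit of the MNL model as the no-purchase weight tends to zero, so a perturbation step is needed to reach the model of [7]. Our customers also choose uniformly, but with the no-purchase option among the alternatives.

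Cut problems have been connected to assortment optimization under other choice models, for example the paired combinatorial logit model in Zhang et al. [10] and the multivariate MNL model in Chen et al. [3].

## 3 Model

We use the notation of [7]. The products are $N=\{1,\dots,n\}$, and product $j$ has price $w_j>0$. Segment $l\in\{1,\dots,L\}$ has an arrival rate $\lambda_l>0$, a consideration set $C_l\subset N$, preference weights $v_{lj}>0$, and a no-purchase weight $v_{l0}>0$. All data are rational. An offer set is described by its characteristic vector $y\in\{0,1\}^n$, and the problem is

$$
\max_{y\in\{0,1\}^n} F(y),\qquad
F(y)=\sum_{l=1}^{L}\lambda_l\,
\frac{\sum_{j\in C_l} w_j v_{lj}y_j}{\sum_{i\in C_l} v_{li}y_i+v_{l0}}. \tag{1}
$$

This is problem (8) of [7]. Up to an additive constant, it is the column generation subproblem, with $w_j$ equal to the fare of product $j$ less the dual prices of the resources that it uses. Every instance of (1) arises in this way, by taking the fares equal to $w_j$ and the dual prices equal to zero.

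We say that segment $l$ *pays* the $l$-th summand of (1). If its rate and all its weights equal one, it pays

$$
\frac{\text{total price of the offered products in } C_l}{1+\text{number of offered products in } C_l}. \tag{2}
$$

## 4 Complexity of the column generation subproblem

For a graph $G=(V,E)$ and a set $U\subset V$, let $\operatorname{cut}(U)$ be the number of edges with exactly one end in $U$, and let $\operatorname{mc}(G)=\max_U\operatorname{cut}(U)$. Given $G$ and a positive integer $k$, deciding whether $\operatorname{mc}(G)\ge k$ is NP-Complete (Garey et al. [5]). We may assume that $E\neq\emptyset$.

### 4.1 Reduction from maximum cut

**Theorem 1** *The 0–1 fractional programming problem (1) is NP-Hard. It remains so when all $\lambda_l$, $v_{lj}$ and $v_{l0}$ equal 1, all $|C_l|=2$, and all $w_j\in\{6,24\}$.*

**Proof.** Let $G=(V,E)$ be a graph with $V=\{1,\dots,n-1\}$. Each vertex is a product of price 6, and product $n$ has price 24. For each edge $\{i,j\}$, create three segments with consideration sets $\{i,j\}$, $\{i,n\}$ and $\{j,n\}$. Set all rates and weights to 1. This takes polynomial time.

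If product $n$ is offered, then by (2) the three segments of an edge together pay

$$
\begin{aligned}
0+\tfrac{24}{2}+\tfrac{24}{2}&=24 &&\text{if neither end is offered,}\\[2pt]
\tfrac{6}{2}+\tfrac{30}{3}+\tfrac{24}{2}&=25 &&\text{if exactly one end is offered,}\\[2pt]
\tfrac{12}{3}+\tfrac{30}{3}+\tfrac{30}{3}&=24 &&\text{if both ends are offered.}
\end{aligned}
$$

If product $n$ is not offered, each of the three pays less than 6, so together they pay less than 24. Summing over the edges, and writing $U$ for the set of offered vertices, we get

$$
F(y)\le 24|E|+\operatorname{cut}(U),\qquad\text{with equality when } y_n=1. \tag{3}
$$

Hence $\max_y F(y)=24|E|+\operatorname{mc}(G)$, and solving (1) determines $\operatorname{mc}(G)$. $\square$

Since all weights and prices are constants, the hardness holds in the strong sense. Two conventions of the construction are immaterial. If the rates are required to sum to at most one, divide them all by $L$, which only rescales $F$. If the consideration sets are required to be distinct, merge the copies of $\{i,n\}$ into one segment whose rate is the degree of $i$, which leaves $F$ unchanged.

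The prices are easy to rediscover. With price $p$ for product $n$, the three totals are $p$, $\,5+5p/6$ and $8+2p/3$. The middle one always exceeds the average of the other two by 1, and those two are equal exactly when $p=24$.

### 4.2 Consequences

The first consequence is Corollary 1 of [7].

**Corollary 1** *Given an instance of (1) and a rational $K>0$, deciding whether some $y\in\{0,1\}^n$ satisfies $F(y)>K$ is NP-Complete, even under the restrictions of Theorem 1.*

**Proof.** The problem is in NP because $F(y)$ can be evaluated exactly in polynomial time. For the instance built from $G$, take $K=24|E|+k-1$. By (3), the answer is yes if and only if $\operatorname{mc}(G)\ge k$. $\square$

The reduction also transfers hardness of approximation. By Papadimitriou and Yannakakis [8] and Arora et al. [2], there is a constant $\delta>0$ such that, unless P = NP, no polynomial time algorithm finds a cut of size at least $(1-\delta)\operatorname{mc}(G)$ in every graph $G$ (see Håstad [6] for explicit bounds).

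**Corollary 2** *Unless P = NP, problem (1) has no polynomial time approximation scheme, even under the restrictions of Theorem 1.*

**Proof.** A uniformly random set of vertices cuts half of the edges on average, so $|E|\le 2\operatorname{mc}(G)$. If $F(y)$ is at least $1-\varepsilon$ times the optimum, then (3) gives

$$
\operatorname{cut}(U)\ \ge\ (1-\varepsilon)\bigl(24|E|+\operatorname{mc}(G)\bigr)-24|E|\ \ge\ (1-49\varepsilon)\operatorname{mc}(G).
$$

An approximation scheme run with $\varepsilon=\delta/49$ would therefore imply P = NP. $\square$

## 5 Conclusions

The column generation subproblem with overlapping MNL segments contains maximum cut exactly, up to an additive constant. Its NP-Hardness therefore follows from the three totals 24, 25, 24. When the number of segments may grow, the difficulty does not depend on large consideration sets or on widely varying preference weights. It is already present with two prices, and with customers who choose uniformly among at most two products and the option of buying nothing.
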